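\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\nN}[1]{\|#1\|_*}
\newcommand{\nO}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

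\title{Low-rank matrix estimation without knowledge of the noise covariance in errors-in-variables matrix regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corrected estimators for errors-in-variables matrix regression take the covariance of the measurement error as an input. This seems unavoidable, since a Gaussian errors-in-variables model is not identifiable even when only the variance of a white noise is unknown. We show that the rank constraint can replace this input. In the identification aspect, for an arbitrary well-conditioned design covariance and a $d_1\times d_2$ coefficient with typical singular vectors, we bound the strength of identification from both sides by an explicit row--column interaction of the precision operator. In the statistical aspect, when this strength is bounded below, an unknown noise level costs only a constant factor: the rate $r(d_1+d_2)/N$ of the known-noise problem is attained from $N\gtrsim r(d_1+d_2)$ observations. For matrix normal noise with entirely unknown row and column covariances, and under a generic condition on the design, the minimax rate is larger by exactly the order $1+d_1d_2/N$. In the computational aspect, both rates are attained in polynomial time from arbitrary stationary points of nonconvex spectral regularized programs. No replicates, external instruments or higher moments are used.
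\end{abstract}

\section{Introduction}\label{sec-intro}

Regression on matrix-valued covariates underlies matrix compressed sensing, multi-response regression and many imaging studies \cite{negahban,recht,zhouli}. When the $d_1\times d_2$ coefficient matrix has rank $r$, nuclear norm regularization estimates it from $N$ observations with squared Frobenius error of order $r(d_1+d_2)/N$, and this order is minimax \cite{candesplan,negahban}.

These results concern clean covariates. Measurement error biases least squares, and the bias does not decrease with $N$. For sparse vectors, Loh and Wainwright removed it by subtracting the noise covariance from the sample Gram matrix, and analysed the resulting nonconvex program \cite{loh12,loh15}. Li and Wu carried this approach over to matrix regression with nonconvex spectral penalties \cite{liwu,liwu2}. Under restricted strong convexity, they bounded the error of every stationary point and studied the proximal gradient method. Their Gaussian additive noise model is the starting point of this paper.

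The correction requires the noise covariance, or an estimate of it from other data. So do the convex alternatives in \cite{belloni,datta}. The matrix uncertainty selector \cite{rosenbaum} needs only a bound on the noise, but its error bound does not vanish at a fixed noise level. Chen and Caramanis recover the support of a sparse vector without the noise covariance when the design is isotropic \cite{chen}. Rudelson and Zhou assume instead that the trace of the clean covariance is known, and point out that their covariance model is otherwise not identifiable \cite{rudelson}. Recent minimax results treat covariates with an observed missingness pattern \cite{risebrow}, or prediction from noisy covariates \cite{dang}, where the latent coefficient need not be identified.

There is a classical reason for this state of affairs. Reiers{\o}l proved that a linear relation between Gaussian variables observed with Gaussian errors of unknown variance is not identifiable \cite{reiersol}; see \cite{benmoshe} for several regressors. It is also classical that known exclusion restrictions on the coefficients can restore identification \cite{aigner,geraci}. A rank constraint, however, excludes no covariate. The restrictions that it imposes are nonlinear and have an unknown orientation, and their number may greatly exceed the sample size.

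The question is therefore whether low rank identifies the model, for which designs, and at what cost in sample size. To our knowledge it has not been answered before. Our contributions are as follows.

First, we determine when low rank identifies the level of a white noise (cf. Theorem \ref{thm-id}). Decompose the precision operator of the clean covariates as in a two-way analysis of variance, $\Omega=\omega I+A_0\otimes I+I\otimes B_0+\Omega_0$. For typical singular vectors, misjudging the noise level by $t$ moves the coefficient away from the matrices of rank $r$ by an amount governed by the root mean square eigenvalue of
\[
t(1+t\omega)\,\Omega_0-t^2A_0\otimes B_0 .
\]
In particular, matrix normal designs that are correlated along both axes are identified at first order. Designs whose precision is a Kronecker sum are identified at most at second order. Designs with i.i.d.\ rows or columns are never identified.

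Second, we give a polynomial-time estimator that uses neither the noise level nor the design covariance (cf. Theorem \ref{thm-white}). Under first-order identification it has the same rate and sample complexity as the best estimator that is given both. This rests on an inequality special to matrices. The $d_1d_2$ moment equations can be tested to precision $\sqrt{d_1d_2}/N$, and $\sqrt{d_1d_2}\le (d_1+d_2)/2$.

Last, we allow matrix normal noise with arbitrary unknown row and column covariances. On a generic class of designs we prove that the minimax rate is
\[
\frac{r(d_1+d_2)}{N}\Big(1+\frac{d_1d_2}{N}\Big),
\]
and that every stationary point of a cross-fitted loss attains it (cf. Theorems \ref{thm-sep} and \ref{thm-low}). For $d\times d$ matrices the sample complexity is $\sqrt r\,d^{3/2}$, the geometric mean of $rd$ and $d^2$.

Several ideas are borrowed. Products of moments from independent subsamples go back to split-sample instrumental variables \cite{angrist}. Thresholds involving the square root of the number of moment equations, and Gaussian priors on a first stage, are familiar from the study of many weak instruments \cite{chamberlain,chao,mikusheva}. The comparison of $\sqrt{d_1d_2}$ with $d_1+d_2$ was used in \cite{carpentier} to build adaptive confidence sets with clean covariates. Theorem \ref{thm-id} is a quantitative relative of the Marcus--Moyls theorem on rank preservers \cite{marcus}, and its moment calculation resembles the one for entangling power in \cite{zanardi}.

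Sect.~\ref{sec-prob} sets out the model, the estimators and the regularity conditions. Sect.~\ref{sec-main} contains the main results and their proofs. Sect.~\ref{sec-conse} applies them to specific models, and Sect.~\ref{sec-con} lists what remains open.

We close the introduction with notation. Let $\Hh=\R^{d_1\times d_2}$ carry the trace inner product. Assume without loss of generality that $d_1\ge d_2$, and put
\[
d=d_2,\qquad D=d_1+d_2,\qquad M=d_1d_2,
\]
so that $dD\le 2M$. The Frobenius, nuclear and spectral norms are $\nF{\cdot}$, $\nN{\cdot}$ and $\nO{\cdot}$, and $\|H\|_{[k]}=\nF H+\nN H/\sqrt k$. The set of matrices of rank at most $s$ is $\V_s$, and $\dist$ is the Frobenius distance. Covariances are operators on $\Hh$, and $A\otimes B$ is the operator $H\mapsto AHB^\top$. For an operator $S$ on an $m$-dimensional space, $|S|_\infty$ is its operator norm, $|S|_2=(\tr(S^\top S)/m)^{1/2}$ and $\bar S=\tr(S)/m$. The positive constants $c,C$ depend only on the number $\kappa$ in Assumption \ref{ass} and may change from line to line. The constants $C_1,\dots,C_4$ also depend only on $\kappa$, and are fixed sufficiently large in that order.

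\section{Problem setup}\label{sec-prob}

We first define the model and two estimators, and then the quantities that measure identification.

\subsection{Model and nonconvex estimators}

We observe $N$ independent pairs $(Z_i,y_i)$ with
\begin{equation}\label{eq-model}
y_i=\ip{X_i}{\Theta^*}+\xi_i,\qquad Z_i=X_i+W_i,
\end{equation}
where $X_i\sim\mathcal N(0,\Sigma_x)$, $W_i\sim\mathcal N(0,\Sigma_w)$ and $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent. All of $\Theta^*,\Sigma_x,\Sigma_w,\sigma^2$ are unknown. Write $\Sigma_z=\Sigma_x+\Sigma_w$. The noise is \emph{white} if $\Sigma_w=\tau I$, and \emph{separable} if $\Sigma_w=A\otimes B$ for some positive semidefinite $A$ and $B$.

\begin{Assumption}\label{ass}
For known $1\le r\le d$ and $\kappa\ge1$, one has $\Theta^*\in\V_r$, $\nF{\Theta^*}\le1$, $\kappa^{-1}I\preceq\Sigma_x\preceq\kappa I$, $\Sigma_w\preceq\kappa I$ and $\sigma^2\le\kappa$.
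\end{Assumption}

This assumption is in force throughout. Split the sample into three groups $I_0,I_1,I_2$ of size $n=\lfloor N/3\rfloor$, and let
\begin{equation}\label{eq-mom}
\hat m_a(\Theta)=\frac1n\sum_{i\in I_a}(\ip{Z_i}{\Theta}-y_i)Z_i,
\qquad\text{so that}\qquad \E\,\hat m_a(\Theta)=\Sigma_z\Theta-\Sigma_x\Theta^* .
\end{equation}
The feasible region is $\Cc=\{\Theta:\nF\Theta\le1,\ \nN\Theta\le\sqrt r\}$. For a smooth loss $\loss$ on a compact convex set, call a feasible $\tilde\Xi$ an \emph{$\eta$-stationary point} of $\loss+\lambda\nN\cdot$ if
\begin{equation}\label{eq-stat}
\ip{\nabla\loss(\tilde\Xi)}{\tilde\Xi-\Xi}+\lambda\nN{\tilde\Xi}-\lambda\nN{\Xi}\le\eta\quad\text{for all feasible }\Xi .
\end{equation}
Every local minimizer satisfies \eqref{eq-stat} with $\eta=0$.

\medskip\noindent\textbf{White noise.} The estimator increases the correction until a fit of rank $r$ passes a test. Fix a confidence parameter $x\in[2,D]$ and set
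\begin{equation}\label{eq-eps}
\varepsilon^2=\frac{(r+\sqrt x)D+\log N}{N},\qquad \beta=C_1\varepsilon .
\end{equation}
For $j=0,1,\dots,\lfloor\kappa/\varepsilon\rfloor$ in turn, put $\tau_j=j\varepsilon$ and do the following.
\begin{enumerate}
\item Using only the group $I_0$, find any $\beta^2$-stationary point $\tilde\Theta_j$ over $\Cc$ of
\begin{equation}\label{eq-corr}
\frac1{2n}\sum_{i\in I_0}(\ip{Z_i}{\Theta}-y_i)^2-\frac{\tau_j}2\nF\Theta^2+\frac{2\beta}{\sqrt r}\nN\Theta .
\end{equation}
Let $\hat\Theta_j$ be a best rank-$r$ approximation of $\tilde\Theta_j$.
\item Compute $Q_j=\ip{\hat m_1(\hat\Theta_j)-\tau_j\hat\Theta_j}{\hat m_2(\hat\Theta_j)-\tau_j\hat\Theta_j}$.
\item If $Q_j\le C_2\varepsilon^2$, stop and return $(\hat\Theta,\hat\tau)=(\hat\Theta_j,\tau_j)$.
\end{enumerate}
If no $j$ passes, return $(0,0)$. The loss in \eqref{eq-corr} is the corrected loss of \cite{liwu,loh12} at a trial noise level.

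\medskip\noindent\textbf{Separable noise.} By \eqref{eq-mom}, $\E\,\hat m_a(\Theta^*)=\Gamma^*$, where $\Gamma^*=\Sigma_w\Theta^*=A\Theta^*B^\top$ also has rank at most $r$. We estimate $\Gamma^*$ rather than $\Sigma_w$. Set
\begin{equation}\label{eq-zeta}
\zeta^2=\frac{rD}{N}\Big(1+\frac MN\Big),\qquad \beta'=C_3\zeta,
\end{equation}
and consider, over $(\Theta,\Gamma)\in\Cc\times\kappa\Cc$, the nonconvex objective
\begin{equation}\label{eq-cross}
\frac12\ip{\hat m_1(\Theta)-\Gamma}{\hat m_2(\Theta)-\Gamma}+\frac{2\beta'}{\sqrt{2r}}\big(\nN\Theta+\nN\Gamma\big).
\end{equation}
We identify $(\Theta,\Gamma)$ with the block diagonal matrix that it forms, so the penalty is again a nuclear norm.

\subsection{Regularity conditions}

Let $\J=\{t\in[-\kappa,\kappa]:\Sigma_x+tI\succeq\kappa^{-1}I\}$, which is an interval containing $[0,\kappa]$. Put $\Omega=\Sigma_x^{-1}$. If a white noise of level $\tau$ is corrected as though its level were $\tau-t$, the population solution is
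\[
\Theta_t=L_t\Theta^*,\qquad L_t=(\Sigma_x+tI)^{-1}\Sigma_x=(I+t\Omega)^{-1}.
\]
Since $\Theta^*-\Theta_t=t(\Sigma_x+tI)^{-1}\Theta^*$, we have
\begin{equation}\label{eq-path}
\frac{|t|}{2\kappa}\nF{\Theta^*}\le\nF{\Theta_t-\Theta^*}\le\kappa|t|\nF{\Theta^*},\qquad t\in\J .
\end{equation}

\begin{Definition}
The \emph{identification profile} is $\psi(t)=\dist(\Theta_t,\V_r)$. The model has \emph{strength} $\nu\in(0,1]$ if $\psi(t)\ge\nu|t|\nF{\Theta^*}$ for all $t\in\J$.
\end{Definition}

\begin{Definition}
For $\nu\in(0,1]$, an operator $S$ is \emph{$(s,\nu)$-expanding} if $\dist(SH,\V_{2s})\ge\nu\nF H$ for all $H\in\V_s$.
\end{Definition}

The normalized partial traces of an operator $S$ on $\Hh$ are the matrices
\[
(S_{(1)})_{ab}=\frac1{d_2}\sum_jS_{(a,j),(b,j)},\qquad (S_{(2)})_{jk}=\frac1{d_1}\sum_aS_{(a,j),(a,k)} .
\]
Both maps send $I$ to $I$, preserve the semidefinite order, and do not increase $|\cdot|_2$ or $|\cdot|_\infty$.

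\begin{Definition}
The \emph{interaction} of $S$ is $\Ii(S)=\bar S\,S-S_{(1)}\otimes S_{(2)}$. We write $F_t=\Ii(I+t\Omega)$.
\end{Definition}

Both partial traces of $\Ii(S)$ vanish. If $\bar S\ne0$, then $\Ii(S)=0$ exactly when $S$ is a Kronecker product. Let $\omega=\bar\Omega$, $A_0=\Omega_{(1)}-\omega I$ and $B_0=\Omega_{(2)}-\omega I$, and define $\Omega_0$ by $\Omega=\omega I+A_0\otimes I+I\otimes B_0+\Omega_0$. Expanding the definition gives
\begin{equation}\label{eq-F}
F_t=t(1+t\omega)\,\Omega_0-t^2A_0\otimes B_0 .
\end{equation}

Three lemmas complete this section. The first shows that $\psi$ is intrinsic to the problem.

\begin{Lemma}\label{lem-twin}
Suppose that $\Sigma_w=\tau I$.

{\rm(i)} If $\psi(t)>0$ for all nonzero $t\in\J$, then no other white noise model satisfying Assumption \ref{ass} gives the same law of $(Z_1,y_1)$.

{\rm(ii)} For each $t\in[0,\tau]$ there is a white noise model, satisfying Assumption \ref{ass} with $2\kappa$ in place of $\kappa$, whose coefficient $\Theta'$ obeys $\nF{\Theta'-\Theta^*}\ge t\nF{\Theta^*}/(2\kappa)-\psi(t)$. If $\psi(t)=0$, it gives the same law of $(Z_1,y_1)$. If $\sigma>0$, the Kullback--Leibler divergence between the two laws is at most $\kappa\psi(t)^2/\sigma^2$.
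\end{Lemma}
\begin{proof}
The law is determined by $\Sigma_z$, $\E\, y_1Z_1=\Sigma_x\Theta^*$ and $\Var y_1$. A model with the same law and noise level $\tau-t$ must have design covariance $\Sigma_x+tI$, coefficient $\Theta_t$, and response noise variance $\sigma_t^2=\sigma^2+\ip{\Sigma_x\Theta^*}{\Theta^*-\Theta_t}$. Assumption \ref{ass} for that model gives $t\in\J$ and $\psi(t)=0$. This proves (i).

For $t\in[0,\tau]$ one has $\sigma^2\le\sigma_t^2\le2\kappa$ and $\nF{\Theta_t}\le1$, so these parameters do define a model with the same law. Replace $\Theta_t$ by a best rank-$r$ approximation $\Theta'$. Even if the clean covariate were observed, this changes the law by a divergence of at most $2\kappa\psi(t)^2/(2\sigma_t^2)$. The distance bound follows from \eqref{eq-path}.
\end{proof}

\begin{Lemma}\label{lem-exp}
If $\Sigma_x$ is $(2r,\nu)$-expanding, then the model has strength $\nu/(6\kappa^2)$ for every $\Theta^*\in\V_r$.
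\end{Lemma}
\begin{proof}
Let $\Theta'\in\V_r$ be nearest to $\Theta_t$, and put $H=\Theta'-\Theta^*$ and $m=(\Sigma_x+tI)(\Theta'-\Theta_t)$. Then $\nF m\le2\kappa\psi(t)$. From $m=\Sigma_xH+t\Theta'$ we get $\nF m\ge\nu\nF H$. From $m=(\Sigma_x+tI)H+t\Theta^*$ we get $|t|\nF{\Theta^*}\le\nF m+2\kappa\nF H\le3\kappa\nF m/\nu$.
\end{proof}

\begin{Lemma}\label{lem-inv}
For $t\in\J$ let $R_t=\Ii(L_t)/\bar L_t$. Then $c|F_t|_q\le|R_t|_q\le C|F_t|_q$ for $q\in\{2,\infty\}$. Moreover, the set $\mathcal R=\{R_t/|F_t|_\infty:t\in\J,\ F_t\ne0\}$ contains a $d^{-1/2}$-net for $|\cdot|_\infty$ with at most $Cd^{3/2}$ elements.
\end{Lemma}
\begin{proof}
The bilinear map $\Bb(S,S')=\bar SS'-S_{(1)}\otimes S'_{(2)}$ satisfies $\Bb(S,S)=\Ii(S)$ and $|\Bb(S,S')|_q\le2|S|_q|S'|_q$. Suppose that $cI\preceq S\preceq CI$. Then $K=S_{(1)}\otimes S_{(2)}/\bar S$ obeys bounds of the same form, and $S-K=\Ii(S)/\bar S$. Hence
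\[
\Lambda:=S^{-1}-K^{-1}=-S^{-1}\,\Ii(S)\,K^{-1}/\bar S .
\]
Since $K^{-1}$ is a Kronecker product,
\begin{equation}\label{eq-inv}
\Ii(S^{-1})=\Ii(S^{-1})-\Ii(K^{-1})=\Bb(\Lambda,S^{-1})+\Bb(K^{-1},\Lambda).
\end{equation}
Thus $|\Ii(S^{-1})|_q\le C|\Lambda|_q\le C|\Ii(S)|_q$. The spectrum of $I+t\Omega$ lies in $[\kappa^{-2},2\kappa^2]$, so we may take both $S=I+t\Omega$ and $S=L_t$. This gives the first claim.

For $S=I+t\Omega$, formula \eqref{eq-inv} writes $R_t=\Phi_t(F_t)$, where $\Phi_t$ is a linear map built from $L_t$, $K^{-1}$, $1/\bar S$ and $1/\bar L_t$. These four quantities are bounded and $C$-Lipschitz in $t$. So $(t,F)\mapsto\Phi_t(F)$ is $C$-Lipschitz for $|\cdot|_\infty$ on $\J\times\{|F|_\infty\le1\}$. By \eqref{eq-F}, all $F_t$ lie in one space of dimension at most two. Hence $\mathcal R$ lies in a Lipschitz image of a bounded set of dimension at most three, and the volume bound for covering numbers gives the net.
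\end{proof}

\section{Main results}\label{sec-main}

We treat in turn identification, upper bounds, lower bounds and computation. Two cited facts are used repeatedly.
\begin{itemize}
\item[(F1)] If $f$ is $L$-Lipschitz in Frobenius norm on a product of special orthogonal groups, each of matrix size at least $m\ge3$, then under Haar measure $\mathbb P(|f-\E f|\ge u)\le2e^{-cmu^2/L^2}$ \cite[Theorem 5.17]{meckes}.
\item[(F2)] For $\rho\in(0,1)$, the set $\{H\in\V_s:\nF H=1\}$ contains a $\rho$-net with at most $(9/\rho)^{(D+1)s}$ elements \cite[Lemma 3.1]{candesplan}.
\end{itemize}
Bernstein's inequality, Gaussian concentration and the usual bounds on norms of random matrices are used as in \cite{vershynin}.

\subsection{Identification}

The first theorem evaluates the profile along the whole path. The design covariance is arbitrary, subject to Assumption \ref{ass}.

\begin{Theorem}\label{thm-id}
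Let $r\le cd$. Let $\Theta^*=O_1\Theta^\circ O_2^\top$, where $\Theta^\circ$ is a fixed matrix of rank $r$ whose singular values satisfy $\sigma_1\le\kappa\sigma_r$, and $O_1,O_2$ are independent uniform rotations. For any $\delta\in(0,1)$, with probability at least $1-Cd^{3/2}e^{-c\delta^2d}$,
\begin{equation}\label{eq-id}
c|F_t|_2-\delta|F_t|_\infty\ \le\ \frac{\psi(t)}{\nF{\Theta^*}}\ \le\ C|F_t|_2+\delta|F_t|_\infty\qquad\text{for all }t\in\J .
\end{equation}
\end{Theorem}

\begin{proof}
By homogeneity take $\nF{\Theta^*}=1$, so that $\sigma_1\le\kappa/\sqrt r$ and $\sigma_r\ge1/(\kappa\sqrt r)$. It suffices to prove \eqref{eq-id} with $C\delta$ in place of $\delta$. We may also assume $\delta\ge d^{-1/2}$, since otherwise the probability bound is vacuous. Write $\Theta^*=\sum_{m\le r}\sigma_mu_mv_m^\top$. The frames $U=(u_m)$ and $V=(v_m)$ are independent and uniform.

\emph{Step 1: one operator.} Fix $R\in\mathcal R$. It has zero partial traces and $|R|_\infty\le C$. We claim that, outside an event of probability $Ce^{-c\delta^2d}$, the matrix $Y=R\Theta^*$ satisfies
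\begin{equation}\label{eq-three}
\big|\nF Y-|R|_2\big|\le C\delta,\qquad
\nF{YV}+\nF{U^\top Y}\le3\sqrt{\tfrac rd}\,|R|_2+C\delta,\qquad
\nO Y\le\frac C{\sqrt r}.
\end{equation}

The functions $\nF Y$, $\nF{YV}$ and $\nF{U^\top Y}$ are $C$-Lipschitz in $(O_1,O_2)$. The covariance of $\Theta^*$ is $I/M$, so $\E\nF Y^2=|R|_2^2$. By (F1), $\Var\nF Y\le C/d$, and the first bound follows from (F1).

For the second, let $R^{ab}=(R_{(a,j),(b,k)})_{j,k}$ be the $d_2\times d_2$ blocks of $R$. They are traceless because $R_{(1)}=0$. For a traceless matrix $B$ and $l\ne m$,
\[
\E(v_l^\top Bv_l)^2=\frac{\nF B^2+\tr B^2}{d_2(d_2+2)},\qquad
\E(v_l^\top Bv_m)^2\le\frac{\E\|Bv_m\|_2^2}{d_2-1}=\frac{\nF B^2}{d_2(d_2-1)} .
\]
Both are at most $2\nF B^2/d_2^2$. Now $(Yv_l)_a=\sum_{b,m}\sigma_m(u_m)_b\,v_l^\top R^{ab}v_m$, and the entries of $U$ are uncorrelated with variance $1/d_1$. Hence
\[
\E\nF{YV}^2=\frac1{d_1}\sum_{a,b,l,m}\sigma_m^2\,\E(v_l^\top R^{ab}v_m)^2\le\frac{2r}{d_2}|R|_2^2 .
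\]
In the same way $\E\nF{U^\top Y}^2\le2r|R|_2^2/d_1$, and (F1) gives the second bound.

For the third, condition on $O_2$. For fixed unit vectors $a,b$, the variable $a^\top Yb$ is centered and $C/\sqrt r$-Lipschitz in $O_1$. By (F1), it exceeds $u/\sqrt r$ with probability at most $2e^{-cd_1u^2}$. Take $u$ to be a large constant, and use a union bound over $1/4$-nets of the two spheres, which form at most $9^{2d_1}$ pairs.

\emph{Step 2: all $t$.} Take a union bound over the net of Lemma \ref{lem-inv}. Replacing $R$ by a nearest net point changes each term in \eqref{eq-three} by at most $Cd^{-1/2}\le C\min\{\delta,r^{-1/2}\}$. So \eqref{eq-three} holds for all $R\in\mathcal R$ with the required probability.

If $F_t=0$, then $L_t$ is a Kronecker product and $\psi(t)=0$. Otherwise put $Y_t=R_t\Theta^*$ and $S_t=(I-UU^\top)Y_t(I-VV^\top)$. Multiplying \eqref{eq-three} by $|F_t|_\infty\le C$ yields
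\begin{equation}\label{eq-three-t}
\begin{gathered}
\big|\nF{Y_t}-|R_t|_2\big|\le C\delta|F_t|_\infty,\qquad \nO{S_t}\le C\sigma_r,\\
\nF{Y_t-S_t}\le3\sqrt{r/d}\,|R_t|_2+C\delta|F_t|_\infty .
\end{gathered}
\end{equation}

\emph{Step 3: distance to $\V_r$.} By the definition of $R_t$,
\[
\Theta_t=A\Theta^*B+Y_t,\qquad A=(L_t)_{(1)}/\bar L_t,\quad B=(L_t)_{(2)},
\]
where $A$ and $B$ are symmetric with spectra in $[c,C]$. Thus $\psi(t)\le\nF{Y_t}$, and the upper bound follows from \eqref{eq-three-t} and Lemma \ref{lem-inv}.

For the lower bound, let $\tilde A=AUU^\top+I-UU^\top$ and $\tilde B=BVV^\top+I-VV^\top$. In an orthonormal basis extending $U$, the matrix $\tilde A$ is block triangular, with diagonal blocks $U^\top AU\succeq cI$ and $I$ and a bounded off-diagonal block. So $\nO{\tilde A^{-1}}\le C$, and likewise $\nO{\tilde B^{-1}}\le C$. Also $A\Theta^*B+S_t=\tilde A(\Theta^*+S_t)\tilde B^\top$. Therefore
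\[
\dist(A\Theta^*B+S_t,\V_r)\ge c\,\dist(\Theta^*+S_t,\V_r).
\]
The nonzero singular values of $\Theta^*+S_t$ are those of $\Theta^*$ together with those of $S_t$. Its $(r+j)$-th singular value is therefore at least $\min\{\sigma_r,\sigma_j(S_t)\}\ge c\,\sigma_j(S_t)$. Hence $\dist(\Theta^*+S_t,\V_r)\ge c\nF{S_t}$, and
\[
\psi(t)\ge c\nF{S_t}-\nF{Y_t-S_t}\ge\big(c-6\sqrt{r/d}\big)|R_t|_2-C\delta|F_t|_\infty .
\]
Since $r/d$ is small, Lemma \ref{lem-inv} finishes the proof.
\end{proof}

\begin{Remark}
(i) The error term in \eqref{eq-id} is proportional to $|F_t|_\infty$. The theorem is thus informative arbitrarily close to $t=0$, and can detect the order to which $\psi$ vanishes there.

(ii) By \eqref{eq-F}, $F_t$ can vanish at some $t\ne0$ only if $\Omega_0$ is a multiple of $A_0\otimes B_0$. This is the operator form of Tukey's model with one degree of freedom for non-additivity \cite{tukey}.

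(iii) For a general design some orientations must be excluded. If $\Theta^*$ is an eigenvector of $\Sigma_x$, then $\psi\equiv0$.
\end{Remark}

\subsection{Statistical recovery bounds}

From now on $\Theta^*$ is fixed, and nothing is assumed about its singular values beyond Assumption \ref{ass}. The first bound needs no identification condition.

\begin{Theorem}\label{thm-white}
Let $\Sigma_w=\tau I$, and suppose that $\varepsilon\le c$ in \eqref{eq-eps}. With probability at least $1-Ce^{-x}$, the number $\hat t=\tau-\hat\tau$ lies in $[0,\tau]$ and
\[
\psi(\hat t)\le C\varepsilon,\qquad \nF{\hat\Theta-\Theta^*}\le C\big(\varepsilon+\hat t\,\nF{\Theta^*}\big).
\]
In particular, if the model has strength $\nu$, then on the same event
\begin{equation}\label{eq-white}
\nF{\hat\Theta-\Theta^*}^2+(\hat\tau-\tau)^2\nF{\Theta^*}^2\le\frac C{\nu^2}\cdot\frac{(r+\sqrt x)D+\log N}{N}.
\end{equation}
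\end{Theorem}

\begin{Theorem}\label{thm-sep}
Let $\Sigma_w$ be separable, let $N\ge CrD$, and suppose that $\Sigma_x$ is $(s,\nu)$-expanding for some $s\ge C_4r/\nu^2$. With probability at least $1-Ce^{-rD}$, every $(\beta')^2$-stationary point $(\tilde\Theta,\tilde\Gamma)$ of \eqref{eq-cross} satisfies
\begin{equation}\label{eq-sep}
\nF{\tilde\Theta-\Theta^*}^2+\nF{\tilde\Gamma-\Gamma^*}^2\le\frac C{\nu^4}\cdot\frac{rD}N\Big(1+\frac MN\Big).
\end{equation}
\end{Theorem}

\begin{Remark}\label{rmk-up}
(i) Neither estimator uses $\nu$ or $s$.

(ii) The proofs use only the mean in \eqref{eq-mom} and the fact that $(Z_i,y_i)$ is a sub-Gaussian vector with norm at most $C$. Both theorems hold under these weaker conditions.

(iii) We do not use the gradient bounds in \cite[Propositions 1 and 2]{liwu}. Their proof replaces the spectral norm of the gradient by its largest entry, which omits a dimension factor. Lemma \ref{lem-dev} supplies the bounds that we need.
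\end{Remark}

The proofs rest on two lemmas. For $b=(H,h)\in\Hh\times\R$, let $\|b\|$ be its Euclidean norm, let $\|b\|_{[r]}=\|H\|_{[r]}+|h|$, and put
\[
\ell_i(b)=\ip{Z_i}H+hy_i,\qquad E_ab=\frac1n\sum_{i\in I_a}\big(\ell_i(b)Z_i-\E\,\ell_i(b)Z_i\big).
\]
Then $\hat m_a(\Theta)=\Sigma_z\Theta-\Sigma_x\Theta^*+E_a(\Theta,-1)$. Recall that a random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$.

\begin{Lemma}\label{lem-dev}
{\rm(i)} For fixed $Y\in\Hh$, fixed $b,b'$ and $2\le p\le n$,
\[
\|\ip Y{E_ab}\|_{L^p}\le C\sqrt{\frac pn}\,\nF Y\|b\|,\qquad
\|\ip{E_1b}{E_2b'}\|_{L^p}\le C\frac{\sqrt{p(M+p)}}n\|b\|\|b'\| .
\]
{\rm(ii)} If $n\ge CrD$, then with probability at least $1-Ce^{-rD}$, for all $a,Y,b,b'$,
\begin{gather*}
|\ip Y{E_ab}|+|\ip{\Sigma_zY}{E_ab}|\le C\sqrt{\frac{rD}n}\,\|Y\|_{[r]}\|b\|_{[r]},\\
|\ip{E_1b}{E_2b'}|\le C\frac{\sqrt{rDM}}n\|b\|_{[r]}\|b'\|_{[r]} .
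\end{gather*}
\end{Lemma}
\begin{proof}
(i) The first bound is Bernstein's inequality for products of sub-Gaussian variables. For the second, condition on the group $I_1$ and apply the first bound. It remains to show that $\nF{E_1b}$ has $L^p$ norm at most $C\sqrt{(M+p)/n}$ when $\|b\|=1$.

If $M\le n$, apply the first bound with exponent $\max\{p,M\}$ on a $1/2$-net of the unit sphere of $\Hh$ with at most $5^M$ elements. If $M>n$, let $\mathbf Z$ be the $n\times M$ matrix with rows $Z_i$, $i\in I_1$. Then $\nF{E_1b}\le C+\nO{\mathbf Z}\|(\ell_i(b))_i\|_2/n$, and the two random factors have $L^{2p}$ norms at most $C\sqrt M$ and $C\sqrt n$.

(ii) Cutting the singular values of $H$ into consecutive blocks of length $r$ gives $H=\sum_jH_j$ with $H_j\in\V_r$ and $\sum_j\nF{H_j}\le\|H\|_{[r]}$. So it suffices to bound each bilinear form when its arguments are unit matrices in $\V_r$ or the vector $(0,1)$. A difference of two matrices in $\V_r$ is a sum of two orthogonal matrices in $\V_r$. Hence the supremum of a linear form over the unit matrices in $\V_r$ is at most twice its largest absolute value on a $1/4$-net. Apply this in each argument, and combine (F2) with part (i) for $p=CrD\le CM$.
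\end{proof}

\begin{Lemma}\label{lem-cone}
Let $\Xi^*$ be feasible with rank at most $k$. Let $\tilde\Xi$ be a $\beta^2$-stationary point of $\loss+2\beta k^{-1/2}\nN\cdot$, and put $\Delta=\tilde\Xi-\Xi^*$. Suppose that $\ip{\nabla\loss(\tilde\Xi)}\Delta\ge\phi-\beta\|\Delta\|_{[k]}$ for some $\phi\ge0$. Then either $\nF\Delta\le\beta$, or
\[
\phi\le8\beta\nF\Delta\quad\text{and}\quad\nN\Delta\le8\sqrt k\,\nF\Delta .
\]
\end{Lemma}
\begin{proof}
As in \cite{recht}, let $\Delta''$ be the projection of $\Delta$ onto the matrices whose row and column spaces are orthogonal to those of $\Xi^*$. Then $\Delta'=\Delta-\Delta''$ has rank at most $2k$, and $\nN{\Xi^*+\Delta''}=\nN{\Xi^*}+\nN{\Delta''}$. Therefore
\[
\nN{\Xi^*}-\nN{\tilde\Xi}\le\nN{\Delta'}-\nN{\Delta''}\le2\sqrt{2k}\,\nF\Delta-\nN\Delta .
\]
Inserting this in \eqref{eq-stat} with $\Xi=\Xi^*$ gives $\phi+\beta k^{-1/2}\nN\Delta\le\beta^2+7\beta\nF\Delta$.
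\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-white}]
Regard $\hat\Theta_j$ as defined for every $j$. Let $j^*=\lfloor\tau/\varepsilon\rfloor$. For $j\le j^*$ put
\[
t_j=\tau-\tau_j\in[0,\tau],\qquad \Delta_j=\hat\Theta_j-\Theta_{t_j},\qquad m_j=(\Sigma_x+t_jI)\Delta_j .
\]
Let $b(t)=(\Theta_t,-1)$ and $b_j=(\hat\Theta_j,-1)=b(t_j)+(\Delta_j,0)$. Then $\hat m_a(\hat\Theta_j)-\tau_j\hat\Theta_j=m_j+E_ab_j$. With $f(t)=\ip{E_1b(t)}{E_2b(t)}$, this gives
\begin{equation}\label{eq-Q}
\begin{aligned}
Q_j={}&\nF{m_j}^2+f(t_j)+\ip{m_j}{(E_1+E_2)b_j}\\
&+\ip{E_1(\Delta_j,0)}{E_2b_j}+\ip{E_1b(t_j)}{E_2(\Delta_j,0)} .
\end{aligned}
\end{equation}

\emph{Step 1: the test measures $\nF{\Delta_j}$.} The path $b(t)$ is deterministic, and $\|b(t)\|+\|b'(t)\|\le C$ on $[0,\tau]$. We have $\sup_{[0,\tau]}|f|\le|f(0)|+\int_0^\tau|f'|$. By Minkowski's inequality and Lemma \ref{lem-dev}(i), the $L^x$ norm of this supremum is at most
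\[
C\sqrt{x(M+x)}/n\le C\sqrt x\,D/n\le C\varepsilon^2 .
\]
Here we used $\sqrt M\le D/2$. So $\sup|f|\le C\varepsilon^2$ with probability at least $1-e^{-x}$.

Next condition on the group $I_0$, which fixes all $\Delta_j$ and $b_j$. Take $p=x+\log(1/\varepsilon)$. Then $p\le\varepsilon^2N\le n$, and
\[
\sqrt{p/n}\le C\varepsilon,\qquad \sqrt{p(M+p)}/n\le C\varepsilon^2\big(1+\sqrt{\log(1/\varepsilon)}\big)\le C\varepsilon .
\]
There are at most $C/\varepsilon$ indices $j\le j^*$. By Lemma \ref{lem-dev}(i) and a union bound, with probability at least $1-Ce^{-x}$ the last three terms of \eqref{eq-Q} are at most $C\varepsilon\nF{\Delta_j}$ in absolute value for all of them. Since $\kappa^{-1}\nF{\Delta_j}\le\nF{m_j}\le2\kappa\nF{\Delta_j}$, we obtain
\begin{equation}\label{eq-sand}
c\nF{\Delta_j}^2-C\varepsilon^2\le Q_j\le C\nF{\Delta_j}^2+C\varepsilon^2,\qquad j\le j^* .
\end{equation}

\emph{Step 2: the index $j^*$ passes.} Work also on the event of Lemma \ref{lem-dev}(ii), and let $\Delta=\tilde\Theta_{j^*}-\Theta^*$. The gradient of the smooth part of \eqref{eq-corr} at $\tilde\Theta_{j^*}$ is
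\[
\Sigma_x\Delta+t_{j^*}\tilde\Theta_{j^*}+E_0(\tilde\Theta_{j^*},-1).
\]
Here $0\le t_{j^*}<\varepsilon$ and $\|\tilde\Theta_{j^*}\|_{[r]}\le2$. So the inner product of the gradient with $\Delta$ is at least $\kappa^{-1}\nF\Delta^2-\beta\|\Delta\|_{[r]}$, provided that $C_1$ is large. Lemma \ref{lem-cone} gives $\nF\Delta\le8\kappa\beta$. Truncation to rank $r$ at most doubles the distance to $\Theta^*$. With \eqref{eq-path}, we get $\nF{\Delta_{j^*}}\le C\varepsilon$. By \eqref{eq-sand}, $Q_{j^*}\le C_2\varepsilon^2$ for $C_2$ large.

\emph{Step 3: conclusion.} The procedure therefore stops at some $j\le j^*$, and $\hat t=t_j\in[0,\tau]$. By \eqref{eq-sand}, $\nF{\Delta_j}\le C\varepsilon$. Since $\hat\Theta_j\in\V_r$, we have $\psi(\hat t)\le\nF{\Delta_j}$. The bound on $\nF{\hat\Theta-\Theta^*}$ follows from \eqref{eq-path}. Under strength $\nu$, one has $\hat t\nF{\Theta^*}\le C\varepsilon/\nu$, which gives \eqref{eq-white}.
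\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sep}]
Work on the event of Lemma \ref{lem-dev}(ii). The pair $(\Theta^*,\Gamma^*)$ is feasible and has rank at most $2r$. Put
\[
H=\tilde\Theta-\Theta^*,\quad H'=\tilde\Gamma-\Gamma^*,\quad \Delta=(H,H'),\quad m=\Sigma_zH-H',
\]
and let $b=(H,0)$ and $\tilde b=(\tilde\Theta,-1)$. Then $\hat m_a(\tilde\Theta)-\tilde\Gamma=m+E_a\tilde b$, and the derivative of this residual in the direction $\Delta$ is $m+E_ab$. So the smooth part $\loss$ of \eqref{eq-cross} satisfies
\[
2\ip{\nabla\loss(\tilde\Theta,\tilde\Gamma)}\Delta=2\nF m^2+\ip m{(E_1+E_2)(b+\tilde b)}+\ip{E_1b}{E_2\tilde b}+\ip{E_1\tilde b}{E_2b}.
\]
Feasibility gives $\|\tilde b\|_{[r]}\le3$ and $\|b\|_{[r]}=\|H\|_{[r]}\le4$. By Lemma \ref{lem-dev}(ii), the last three terms are at most $C\zeta(\|H\|_{[r]}+\|H'\|_{[r]})\le2\beta'\|\Delta\|_{[2r]}$ in total absolute value, provided that $C_3$ is large. Apply Lemma \ref{lem-cone} with $k=2r$. Either $\nF\Delta\le\beta'$, and we are done, or
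\begin{equation}\label{eq-cone}
\nF m^2\le8\beta'\nF\Delta,\qquad\nN\Delta\le8\sqrt{2r}\,\nF\Delta .
\end{equation}

Let $H_s,H'_s$ be best rank-$s$ approximations of $H,H'$, and put $m_s=\Sigma_zH_s-H_s'$. Separability gives $H_s'-\Sigma_wH_s\in\V_{2s}$, so the expanding property gives $\nF{m_s}\ge\nu\nF{H_s}$. Also $\nF{H_s'}\le\nF{m_s}+2\kappa\nF{H_s}$. Hence $\nF{H_s}+\nF{H'_s}\le4\kappa\nF{m_s}/\nu$. Since $\nF{H-H_s}+\nF{H'-H'_s}\le\nN\Delta/\sqrt s$, it follows that
\[
\nF\Delta\le\frac{4\kappa}\nu\nF m+\frac{9\kappa^2}{\nu}\cdot\frac{\nN\Delta}{\sqrt s}.
\]
By \eqref{eq-cone} and $s\ge C_4r/\nu^2$, the last term is at most $\nF\Delta/2$. Thus $\nu^2\nF\Delta^2\le C\nF m^2\le C\beta'\nF\Delta$, which is \eqref{eq-sep}.
\end{proof}

\subsection{Minimax lower bounds}

Let $\mathcal P_{\rm w}(\nu)$ be the class of white noise models of strength $\nu$. Let $\mathcal P_{\rm s}(s,\nu)$ be the class of separable noise models in which $\Sigma_x$ is $(s,\nu)$-expanding. Both classes are subject to Assumption \ref{ass}.

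\begin{Theorem}\label{thm-low}
Let $\kappa\ge5$, $\max\{r,s\}\le cd$ and $\nu\le c$. For every $N$ and every estimator $\check\Theta$,
\begin{align}
\sup_{\mathcal P_{\rm w}(\nu)}\mathbb P\Big(\nF{\check\Theta-\Theta^*}^2\ge c\min\Big\{1,\ \frac{rD}N+\frac1{N\nu^2}+\frac M{N^2\nu^4}\Big\}\Big)&\ge\frac13,\label{eq-low1}\\
\sup_{\mathcal P_{\rm s}(s,\nu)}\mathbb P\Big(\nF{\check\Theta-\Theta^*}^2\ge c\min\Big\{1,\ \frac{rD}{N\nu^2}+\frac{rDM}{N^2\nu^4}\Big\}\Big)&\ge\frac13.\label{eq-low2}
\end{align}
The term $rD/N$ in \eqref{eq-low1} remains when $\Sigma_x$, $\tau$ and $\sigma^2$ are known.
\end{Theorem}

\begin{Remark}
(i) For fixed $\nu$ and $x$, and $\log N\le rD$, the bounds \eqref{eq-white} and \eqref{eq-low1} match. An unknown noise level does not change the minimax rate $rD/N$.

(ii) Suppose that $r$ and $d_1/d_2$ are bounded and $\log N\le D$. Then the two bounds show that $N\asymp D/\nu^2$ observations are necessary and sufficient for a small constant error, also as $\nu\to0$.

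(iii) Let $C_4r/\nu^2\le s\le cd$. For fixed $\nu$, the bounds \eqref{eq-sep} and \eqref{eq-low2} show that the minimax rate is $\min\{1,\zeta^2\}$, where the value $1$ is attained by the zero estimator. When $N\le M$, they also match in their dependence on $\nu$.
\end{Remark}

The proof needs a supply of expanding operators. Let $\G$ be a symmetric operator on $\Hh$ with independent centered Gaussian entries on and above the diagonal, of variance $2/M$ on the diagonal and $1/M$ off it.

\begin{Lemma}\label{lem-goe}
Let $S$ be a fixed operator, and let $1\le s\le cd/\log(2+|S|_\infty)$. With probability at least $1-Ce^{-cM}$, one has $|\G|_\infty\le3$ and $S+\G$ is $(s,1/2)$-expanding.
\end{Lemma}
\begin{proof}
The norm bound is standard. Fix $H\in\V_s$ with $\nF H=1$. Then $\G H$ has the law of $g+g_0H$, where $g_0$ and the entries of $g$ are independent $\mathcal N(0,1/M)$ variables. The function $f(Y)=\dist(SH+Y,\V_{2s})$ is $1$-Lipschitz, and $f(Y)+f(-Y)\ge2\dist(Y,\V_{4s})$. By symmetry,
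\[
\E f(\G H)\ge\E\dist(g,\V_{5s})\ge\E\nF g-\sqrt{5s}\;\E\nO g\ge\sqrt{1-1/M}-2\sqrt{5s/d}\ge0.9 .
\]
Gaussian concentration gives $f(\G H)\ge3/4$ with probability at least $1-e^{-cM}$. Take a union bound over a net of mesh $1/(4|S|_\infty+12)$. By (F2) and $dD\le2M$, the logarithm of its size is a small multiple of $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-low}]
We build models in which the information about $\Theta^*$ is carried by a dense random block of $\Sigma_z$, and then integrate this block out.

\emph{Step 1: construction.} Let $T$ be the space of matrices supported on the first $r$ columns. Let $P_1,P_2$ be the projections onto $T,T^\perp$, and write $\G_{jk}=P_j\G P_k$. Put $s_0=\max\{s,2r\}$ and $\delta=6\kappa^2\nu$, which is as small as we wish. Call $\G$ \emph{good} if $|\G|_\infty\le3$ and $\G$ is $(3s_0,1/2)$-expanding. Since $1\le r\le cd$ makes $d$ large, Lemma \ref{lem-goe} lets us fix a value of $\G_{22}$ given which $\G$ is good with probability at least $0.95$. The block $\G_{12}$ still has independent $\mathcal N(0,1/M)$ entries. Set
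\[
\Sigma_{22}=4(P_2+\delta\G_{22}),\qquad\bar\mu=\tr(\Sigma_{22})/M\le5,\qquad
\Theta^\circ=\frac1{2\sqrt r}\begin{pmatrix}I_r&0\\0&0\end{pmatrix}.
\]

For $\Theta\in T$ with $\nF{\Theta-\Theta^\circ}\le1/8$, let $\Gamma=4\Theta-2\Theta^\circ$, so that $\nF\Gamma\le3/2$. Define the law $\mathbb P_{\Theta,\G}$ of $Z=Z^{(1)}+Z^{(2)}$ and $y$ by
\[
Z^{(2)}\sim\mathcal N(0,\Sigma_{22}),\qquad Z^{(1)}=\delta\G_{12}Z^{(2)}+V,\qquad y=\ip{Z}{\Theta}+u .
\]
Here $(V,u)\in T\times\R$ is centered Gaussian and independent of $Z^{(2)}$, with
\[
\Cov V=(4-\delta^2\bar\mu)P_1,\qquad\Cov(V,u)=-\Gamma,\qquad\Var u=2+\nF\Gamma^2/4 .
\]

\emph{Step 2: these laws belong to the classes.} Let $\G$ be good. Suppose that some separable $\Sigma_w$ satisfies
\begin{equation}\label{eq-real}
I\preceq\Sigma_w\preceq3I,\qquad\Sigma_w\Theta=\Gamma .
\end{equation}
The covariance $\Sigma_z$ of $Z$ satisfies $|\Sigma_z-4I|_\infty\le C\delta\le1/2$. Put
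\[
\Sigma_x=\Sigma_z-\Sigma_w,\qquad\sigma^2=\Var u-\ip\Theta\Gamma=2-\tfrac12\ip{\Theta^\circ}\Gamma\in[1,3].
\]
Model \eqref{eq-model} with these parameters satisfies Assumption \ref{ass}. In it, $y-\ip Z\Theta$ has covariance $-\Gamma$ with $Z$ and variance $\Var u$. Its law is therefore $\mathbb P_{\Theta,\G}$.

Next, $P_2\Sigma_z=\Sigma_{22}(P_2+\delta\G_{21})=4P_2+4\delta P_2\G+4\delta^2\G_{22}\G_{21}$. So for $H\in\V_{s_0}$, the matrix $\Sigma_xH-4\delta\G H-4\delta^2\G_{22}\G_{21}H$ is the sum of $4H$, $-\Sigma_wH$ and an element of $T$. It has rank at most $3s_0$. Hence
\[
\dist(\Sigma_xH,\V_{2s_0})\ge4\delta\dist(\G H,\V_{5s_0})-36\delta^2\nF H\ge\delta\nF H .
\]
Thus $\Sigma_x$ is $(s_0,\delta)$-expanding, and the model lies in $\mathcal P_{\rm s}(s,\nu)$. By Lemma \ref{lem-exp}, it lies in $\mathcal P_{\rm w}(\nu)$ if $\Sigma_w$ is white.

Two families satisfy \eqref{eq-real}. The first is $\Theta=b\,\Theta^\circ$ with $b\in[1,5/4]$ and $\Sigma_w=(4-2/b)I$. The second is indexed by $Y\in\R^{(d_1-r)\times r}$ with $\nO Y\le1/4$:
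\begin{equation}\label{eq-fam}
\Theta=\frac1{2\sqrt r}\begin{pmatrix}I_r&0\\Y&0\end{pmatrix},\qquad
\Sigma_w=\left(2I+2\begin{pmatrix}-Y^\top Y&Y^\top\\Y&0\end{pmatrix}\right)\otimes I .
\end{equation}

\emph{Step 3: divergence between mixtures.} Let $\bar{\mathbb P}_\Theta$ be the law of the whole sample, averaged over $\G_{12}$. We claim that
\begin{equation}\label{eq-kl}
\mathrm{KL}(\bar{\mathbb P}_\Theta,\bar{\mathbb P}_{\Theta'})\le C\,\mathfrak I\,\nF{\Theta-\Theta'}^2,\qquad\mathfrak I=\min\{N\delta^2,\ N^2\delta^4/M\}.
\end{equation}
Condition on $Z^{(2)}_1,\dots,Z^{(2)}_N$, whose law does not depend on $\Theta$. Let $\mu_1,\dots,\mu_N$ be the eigenvalues of the matrix $\mathbf K=(\ip{Z^{(2)}_i}{Z^{(2)}_j}/M)_{i,j}$. The vectors $\G_{12}Z_i^{(2)}$ are jointly Gaussian with cross-covariances $\mathbf K_{ij}P_1$.

Rotate the sample index to an eigenbasis of $\mathbf K$. This preserves the joint law of the pairs $(V_i,u_i)$. The rotated observations $(Z_i^{(1)},y_i)$ are then independent, and
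\[
Z_i^{(1)}\sim\mathcal N(0,\gamma_iP_1),\qquad\gamma_i=4+\delta^2(\mu_i-\bar\mu)\ge3,
\]
whatever $\Theta$ is. Put $w_i=1-4/\gamma_i\in[-1/3,1]$. Given $Z_i^{(1)}$, the response $y_i$ is Gaussian, with regression coefficient and variance
\[
\Theta-\frac\Gamma{\gamma_i}=\frac{\Theta^\circ}2+\frac{w_i}4\Gamma,\qquad
\Var u-\frac{\nF\Gamma^2}{\gamma_i}=2+\frac{w_i}4\nF\Gamma^2\in[1,3].
\]
Both depend on $\Theta$ only through a term proportional to $w_i$. The conditional divergence is therefore at most $C\nF{\Theta-\Theta'}^2\sum_i\gamma_iw_i^2$. Finally,
\begin{gather*}
\gamma_iw_i^2=(\gamma_i-4)^2/\gamma_i\le\min\{\delta^2|\mu_i-\bar\mu|,\ \delta^4(\mu_i-\bar\mu)^2\},\\
\E\sum_i|\mu_i-\bar\mu|\le2N\bar\mu,\qquad
\E\sum_i(\mu_i-\bar\mu)^2=\frac{N(N+1)\tr\Sigma_{22}^2}{M^2}\le\frac{CN^2}M .
\end{gather*}
This proves \eqref{eq-kl}.

\emph{Step 4: testing.} Let $k=r(d_1-r)\ge rD/4$. At least half of the $(d_1-r)\times r$ sign matrices have spectral norm at most $C\sqrt{d_1}$. A Hamming ball of radius $k/4$ contains a fraction at most $e^{-k/8}$ of all sign matrices. Greedy selection therefore gives at least $e^{k/8}/2$ sign matrices of norm at most $C\sqrt{d_1}$, at mutual Hamming distance at least $k/4$. For $\rho\le c$, multiply them by $2\rho\sqrt{r/k}$ and use them as $Y$ in \eqref{eq-fam}. The resulting coefficients have mutual distances in $[\rho,2\rho]$.

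Take $\rho^2=c\min\{1,k/\mathfrak I\}$. By \eqref{eq-kl} and Fano's inequality \cite[Chapter 2]{tsybakov}, one of these coefficients satisfies $\bar{\mathbb P}_\Theta(\nF{\check\Theta-\Theta}\ge\rho/2)\ge0.4$. Values of $\G$ that are not good have probability at most $0.05$. So some good $\G$ gives this event probability at least $1/3$, which proves \eqref{eq-low2}.

Now take two members of the white family at distance $\rho$, with $\rho^2=c\min\{1,1/\mathfrak I\}$. The same argument, with Pinsker's inequality in place of Fano's, gives the last two terms of \eqref{eq-low1}.

For the first term, fix $\Sigma_x$, $\tau$ and $\sigma^2$ from one white model of Step 2, and let only the coefficient range over the packing above. These models lie in $\mathcal P_{\rm w}(\nu)$ by Lemma \ref{lem-exp}. Their divergences are at most $CN\rho^2$, even if the $X_i$ are observed. Fano's inequality applies with $\rho^2=c\min\{1,k/N\}$.
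\end{proof}

\subsection{Computational convergence rates}

Both estimators need only approximate stationary points, so the usual analysis of the proximal gradient method \cite{nesterov} suffices. Let $\Psi=\loss+\lambda\nN\cdot$ be the objective \eqref{eq-corr} or \eqref{eq-cross}. Let $v$ bound the Lipschitz constant of $\nabla\loss$, and let $\varrho\le C$ be the diameter of the feasible region. Starting from $\Xi^0=0$, iterate
\begin{equation}\label{eq-prox}
\Xi^{k+1}=\argmin_{\Xi\ \mathrm{feasible}}\Big\{\ip{\nabla\loss(\Xi^k)}\Xi+\frac v2\nF{\Xi-\Xi^k}^2+\lambda\nN\Xi\Big\}.
\end{equation}

\begin{Proposition}\label{prop-alg}
Within $1+8v\varrho^2(\Psi(0)-\min\Psi)/\eta^2$ steps, one has $\nF{\Xi^{k+1}-\Xi^k}\le\eta/(2v\varrho)$. The iterate $\Xi^{k+1}$ is then $\eta$-stationary.
\end{Proposition}
\begin{proof}
The optimality condition for \eqref{eq-prox} states that, for all feasible $\Xi$,
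\[
\ip{\nabla\loss(\Xi^k)+v(\Xi^{k+1}-\Xi^k)}{\Xi^{k+1}-\Xi}+\lambda\nN{\Xi^{k+1}}-\lambda\nN\Xi\le0 .
\]
So $\Xi^{k+1}$ is $2v\varrho\nF{\Xi^{k+1}-\Xi^k}$-stationary. Taking $\Xi=\Xi^k$ and using smoothness gives $\Psi(\Xi^{k+1})\le\Psi(\Xi^k)-\frac v2\nF{\Xi^{k+1}-\Xi^k}^2$. Sum over $k$.
\end{proof}

Each step takes one or two singular value decompositions, followed by a projection of the shrunken singular values onto the intersection of an $\ell_1$ ball and an $\ell_2$ ball. The numbers $v$ and $\Psi(0)-\min\Psi$ are polynomially bounded in $M$ and the magnitude of the data. The tolerance $\eta$ is at least $1/N$, and the white noise grid has $O(\sqrt N)$ points. Both estimators therefore run in polynomial time.

\section{Consequences for specific errors-in-variables models}\label{sec-conse}

We now verify the regularity conditions in concrete cases. Define the following number, which depends only on the design and on $\kappa$:
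\[
\iota=\min_{t\in\J}\big|(1+t\omega)\Omega_0-tA_0\otimes B_0\big|_2 .
\]
It vanishes exactly when $\Omega$ is a Kronecker sum, or $I+t\Omega$ is a Kronecker product for some nonzero $t\in\J$. For symmetric matrices $A,B$, let $\vartheta=|A-\bar AI|_2\,|B-\bar BI|_2$ be the product of the standard deviations of their spectra.

\begin{Proposition}\label{prop-ex}
Let the noise be white, let $\Theta^*$ be as in Theorem \ref{thm-id}, and let $\varepsilon\le c$. The probabilities below refer to the orientation of $\Theta^*$, and the error bounds hold on the event of Theorem \ref{thm-white}.

{\rm(i)} If $\iota>0$, then with probability at least $1-Cd^{3/2}e^{-c\iota^2d}$ the model is identifiable, has strength $c\iota$, and $\nF{\hat\Theta-\Theta^*}\le C\varepsilon/\iota$.

{\rm(ii)} If the design is matrix normal, $\Omega=A\otimes B$, then $\iota=\vartheta$.

{\rm(iii)} If $\Omega=A\otimes I+I\otimes B$ and $\vartheta>0$, then with probability at least $1-Cd^{3/2}e^{-c\vartheta^2d}$,
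\[
c\vartheta t^2\le\psi(t)/\nF{\Theta^*}\le C\vartheta t^2\qquad\text{for all }t\in\J .
\]
The model is then identifiable, and $\nF{\hat\Theta-\Theta^*}\le C\sqrt{\varepsilon/\vartheta}$.

{\rm(iv)} If $X_i$ has i.i.d.\ rows or i.i.d.\ columns and $\tau>0$, then no nonzero coefficient is identifiable, whatever its orientation.
\end{Proposition}
\begin{proof}
(i) By \eqref{eq-F}, $|F_t|_2\ge\iota|t|$ and $|F_t|_\infty\le C|t|$. Apply Theorem \ref{thm-id} with $\delta=c\iota$, and then Lemma \ref{lem-twin}(i) and Theorem \ref{thm-white}.

(ii) Here $\Omega_0=(A-\bar AI)\otimes(B-\bar BI)$ and $A_0\otimes B_0=\omega\Omega_0$, so $F_t=t\Omega_0$.

(iii) Here $\Omega_0=0$ and $F_t=-t^2(A-\bar AI)\otimes(B-\bar BI)$. Argue as in (i) with $\delta=c\vartheta$.

(iv) Every $L_t$ is a Kronecker product, so $\psi\equiv0$. Apply Lemma \ref{lem-twin}(ii).
\end{proof}

For example, a separable first-order autoregressive field, with correlations $\rho_1,\rho_2$ bounded away from $\pm1$, has $\iota\asymp|\rho_1\rho_2|$. Case (iii) includes homogeneous nearest-neighbour Gaussian Markov fields on a grid. In that case, for a fixed model with $\tau,\sigma>0$, Lemma \ref{lem-twin}(ii) with $t\asymp N^{-1/4}$ gives an alternative at distance of order $N^{-1/4}$ that cannot be reliably distinguished from it. So the exponent of $N$ in (iii) is the correct local one.

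The next result needs no assumption on the orientation of $\Theta^*$. It shows that the condition of Theorem \ref{thm-sep} is generic.

\begin{Proposition}\label{prop-gen}
Let $\Sigma_x=\Sigma_0+\delta\G$, where $\delta>0$ and $\Sigma_0$ is any fixed covariance with spectrum in $[\kappa^{-1}+3\delta,\kappa-3\delta]$. Suppose that $\delta\le1$ and $r\le c\delta^2d/\log(2+\kappa/\delta)$. With probability at least $1-Ce^{-cM}$ over $\G$, the design condition of Theorem \ref{thm-sep} holds with $\nu=\delta/2$, and the model has strength $c\delta$ for every $\Theta^*\in\V_r$.
\end{Proposition}
\begin{proof}
Apply Lemma \ref{lem-goe} with $S=\Sigma_0/\delta$ and $s=\lceil4C_4r/\delta^2\rceil$, and then Lemma \ref{lem-exp}.
\end{proof}

\begin{Remark}
The other error model in \cite{liwu} is missing data. Suppose that $X_i$ is centered and sub-Gaussian, and that its entries have a common unknown variance $v$. Each entry is replaced independently by $0$ with an unknown probability $\rho\le1-1/\kappa$. If $X_i$ can have true zeros, the missing entries cannot be recognized. With $p=1-\rho$,
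\[
\Sigma_z=p^2\Sigma_x+p\rho vI,\qquad\E\,y_iZ_i=(p^2\Sigma_x)(\Theta^*/p).
\]
These are the moments of a white noise model with coefficient $\Theta^*/p$ and level $\tau=p\rho v$. By Remark \ref{rmk-up}(ii), Theorem \ref{thm-white} applies after dividing $y_i$ by $\kappa$ and enlarging $\kappa$. Moreover $\rho=\tau/\bar\Sigma_z$, and $\bar\Sigma_z$ is estimated by the mean squared entry of the $Z_i$. So whenever this white noise model has positive strength and $\Theta^*\ne0$, both $\rho$ and $\Theta^*$ are estimated consistently.
\end{Remark}

\section{Conclusion}\label{sec-con}

In errors-in-variables matrix regression, the rank constraint does more than reduce the dimension. For the designs described above, it also determines the correction that has so far been supplied from outside. An unknown noise level leaves the minimax rate unchanged, and unknown row and column covariances multiply it by $1+d_1d_2/N$. Both rates are attained in polynomial time.

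Some questions are not settled here. For white noise, the bounds \eqref{eq-white} and \eqref{eq-low1} differ in their dependence on $\nu$. The estimators take a rank bound as input, and Theorem \ref{thm-id} evaluates the profile only when this bound is the true rank. For separable noise, the expanding condition is generic but excludes matrix normal designs, and we have no counterpart of Theorem \ref{thm-id}. Coefficients that are only approximately of low rank will in general be only partially identified, and the size of the identified set remains to be found.

\end{document}
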